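# Sharp Convergence Rates of the Modified Barzilai–Borwein Gradient Method for the Quadratic Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified Barzilai–Borwein method of Zheng and Zheng takes its stepsize from the Rayleigh quotient of $g_k-\gamma_kg_{k-1}$, where $g_k$ is the gradient. Consider a strictly convex quadratic with condition number $\kappa>1$, put $c=(\kappa-1)/(\kappa+1)$, and let the two starting stepsizes lie in the spectral interval. For arbitrary parameters $\gamma_k\ge0$ we prove
$$\|g_k\|\le C\,(k+1)^{1/(\kappa+1)}\,\bar\gamma_1\cdots\bar\gamma_k\,\|g_0\|,$$
where $\bar\gamma_j$ is the projection of $\gamma_j$ onto $[c,1-1/\kappa]$ and $C$ is explicit and depends only on $\kappa$. For a constant parameter $\gamma\ge 0$ and every such Hessian, we determine the exact order of the worst case over the starting data. It is $c^k$ if $\gamma\notin[c,1-1/\kappa]$, $\gamma^k$ if $c<\gamma<1-1/\kappa$, and $k^{1/(\kappa+1)}c^k$ if $\gamma=c$.

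**Keywords** BB gradient method · Modified BB gradient method · R-linear convergence · Worst-case rate

**Mathematics Subject Classification** 65K05 · 90C20 · 90C52

## 1 Introduction

We are concerned with the speed of gradient methods on a strictly convex quadratic function. Let $\kappa>1$ be the condition number of its Hessian. The steepest descent (SD) method has the worst-case factor $c=(\kappa-1)/(\kappa+1)$. The method of Barzilai and Borwein (BB) [1] is usually much faster, but it is nonmonotone and harder to analyze.

Raydan [2] proved that the BB method converges, and Dai and Liao [3] proved that it does so R-linearly. These arguments were extended to classes of delayed stepsizes in [4,5] and to Hilbert spaces by Azmi and Kunisch [6]. Li and Sun [7] obtained the explicit factor $1-1/\kappa$, which Li and Huang [8] extended to a wider class. Recently Yang and Yuan [9] showed that the exact worst-case asymptotic factor is $c$, both for the BB method and for its variants with a fixed positive spectral weight; see also [10].

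From the multi-step secant condition of Ford and Moghrabi [11], Zheng and Zheng [12] derived a modified BB (MBB) method with parameters $\gamma_k$. Their main theorem asserts global convergence for bounded positive parameters and gives no rate. The results above do not apply directly to this method, because its spectral weight changes at every iteration and can vanish at an eigenvalue.

In this note we prove error bounds for the MBB method that hold at every iteration and do not depend on the dimension. We assume only that $\gamma_k\ge0$ and that the two starting stepsizes lie in the spectral interval. The parameters may be unbounded and may depend on the iterates. The method always converges with factor $1-1/\kappa$, and no smaller factor serves all parameters. In particular, the theorem of [9] does not extend to the MBB method. We also give a finer bound in terms of the parameters actually used. For every constant nonnegative parameter, we find the worst-case error over the starting data up to factors independent of the iteration number.

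Section 2 recalls the method and explains the difficulty in its analysis. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Section 5 contains some concluding remarks.

## 2 Modified BB Gradient Method

The problem is
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx,\tag{1}$$
where the symmetric matrix $A$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. We assume $\kappa=\lambda_n/\lambda_1>1$ and write
$$\Lambda=[\lambda_1,\lambda_n],\qquad c=\frac{\kappa-1}{\kappa+1},\qquad \Gamma=\Big[c,\,1-\frac1\kappa\Big].$$
The norm is Euclidean. With $g_k=Ax_k-b$, the MBB method [12] is
$$x_{k+1}=x_k-\alpha_k^{-1}g_k\quad(k\ge0),\qquad 
\alpha_{k+1}=\frac{\hat r_k^TA\hat r_k}{\hat r_k^T\hat r_k},\quad \hat r_k=g_k-\gamma_kg_{k-1}\quad(k\ge1).\tag{2}$$
As in [12], we call $\alpha_k$ the stepsize. The choice $\gamma_k\equiv0$ gives the BB method.

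Throughout the paper we assume
$$g_0\ne0,\qquad \alpha_0,\alpha_1\in\Lambda,\qquad \gamma_k\ge0\quad(k\ge1).\tag{3}$$
This allows SD or BB starting steps. If $\hat r_k=0$, we set $\alpha_{k+1}=\alpha_k$; our upper bounds also hold if any other value in $\Lambda$ is used. Thus the iteration is defined for all $k$, and $\alpha_k\in\Lambda$.

Put $t_k(\lambda)=1-\lambda/\alpha_k$. Then $1-\kappa\le t_k\le1-1/\kappa$ on $\Lambda$, and
$$g_{k+1}=t_k(A)g_k,\qquad \hat r_{k+1}=\big(t_k(A)-\gamma_{k+1}I\big)g_k.\tag{4}$$
If $t_k(\lambda_i)=\gamma_{k+1}$, then the component of $g_k$ along $v_i$ has no influence on $\alpha_{k+2}$, however large it is. We say that this component is *hidden*.

Hidden components also affect the convergence proof in [12]. Let $d_i^k$ be the components of the error and $\hat d_i^k=d_i^k-\gamma_kd_i^{k-1}$. The proof of [12, Lemma 3.2] only excludes that both sequences stay away from zero, and the proof of [12, Theorem 3.1] uses a bound on $\hat d_i^k$ as a bound on $d_i^k$. By (4), the first bound does not imply the second. We therefore do not use that theorem. Its statement follows from Theorem 3.1(i) below.

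## 3 Convergence Analysis

We use an induction from the lower to the upper end of the spectrum, an idea of Raydan [2] and Dai and Liao [3]. As in [6], it runs over spectral intervals. Two further estimates are needed: Lemma 3.1 for hidden components, and Lemma 3.4 for the lowest interval.

Define
$$K=\frac{(\kappa+1)^2}{\kappa-1},\qquad p=\left\lceil\frac{\log((\kappa+1)/2)}{\log(1+c/2)}\right\rceil .$$
We shall use the elementary inequalities
$$K\ge8,\qquad K\ge\kappa+1=\frac{\kappa-1}{c},\qquad K\ge\frac2c,\qquad \frac4c\le\frac{K^2}{4}.\tag{5}$$

Let $\rho_1,\rho_2,\ldots\ge c$ be numbers to be chosen later, and set
$$h_k=\frac{g_k}{\rho_1\cdots\rho_k\|g_0\|},\qquad \beta_k=\frac{c^k}{\rho_1\cdots\rho_k}\le1.$$
Empty products equal 1. Then $\|h_0\|=1$ and $h_{k+1}=t_k(A)h_k/\rho_{k+1}$. For every real function $F$ on $\Lambda$, (5) gives
$$\|F(A)h_{k+1}\|\le K\|F(A)h_k\|.\tag{6}$$

Next, let
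$$q_k(\lambda)=\frac{t_k(\lambda)-\gamma_{k+1}}{\max_\Lambda|t_k-\gamma_{k+1}|},\qquad u_k=q_k(A)h_k,\qquad \varepsilon_k=\|u_k\|.$$
The function $q_k$ is affine, and $\max_\Lambda|q_k|=1$. By (2) and (4),
$$u_k^TAu_k=\alpha_{k+2}\,\varepsilon_k^2,\tag{7}$$
also when $u_k=0$.

For an interval $J$, let $P_J$ be the orthogonal projector onto the span of the $v_i$ with $\lambda_i\in J$. For $\xi\in\Lambda$, (7) gives $(\xi-\alpha_{k+2})\varepsilon_k^2=u_k^T(\xi I-A)u_k$. Discarding the terms of one sign in the eigenvector expansion and using $|q_k|\le1$, we obtain
$$(\xi-\alpha_{k+2})\,\varepsilon_k^2\le(\xi-\lambda_1)\|P_{[\lambda_1,\xi]}h_k\|^2,\tag{8}$$
$$(\alpha_{k+2}-\xi)\,\varepsilon_k^2\le(\lambda_n-\xi)\|P_{(\xi,\lambda_n]}h_k\|^2.\tag{9}$$

We prepare the theorem with four lemmas. The first rests on the following observation. If $\varepsilon_{j-2}$ is small, then $h_j$ is close to an eigenvector. Either step $j$ multiplies it by about $\gamma_{j+1}$, or it is not hidden and step $j+2$ nearly removes it.

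**Lemma 3.1** *For each $j\ge2$ there is a number $\tau_j\in[1-\kappa,1-1/\kappa]$ with the following properties. If $\sigma\in\{1,-1\}$ and $\sigma t_j\ge0$ on an interval $J\subset\Lambda$, then*
$$\|P_Jh_{j+1}\|\le\frac{\max\{\sigma\tau_j,0\}}{\rho_{j+1}}\|P_Jh_j\|+K^3\varepsilon_{j-2}.\tag{10}$$
*Moreover,*
$$\min\Big\{1,\frac{|\tau_j-\gamma_{j+1}|}{\rho_{j+1}}\Big\}\,\|h_{j+3}\|\le K^7\varepsilon_{j-2}.\tag{11}$$

*Proof* Let $\Delta=\lambda_n-\lambda_1$, let $z$ be the zero of $q_{j-2}$, and let $\nu$ be the point of $\Lambda$ nearest to $z$. We claim that
$$|\lambda-\nu|\le\Delta|q_{j-2}(\lambda)|\qquad(\lambda\in\Lambda).$$
Indeed, $|q_{j-2}(\lambda)|=|\lambda-z|/\max\{|\lambda_1-z|,|\lambda_n-z|\}$. If $z\in\Lambda$, the denominator is at most $\Delta$. If $z>\lambda_n$, then $(z-\lambda)/(z-\lambda_1)\ge(\lambda_n-\lambda)/\Delta$. The case $z<\lambda_1$ is symmetric. The claim and (6) yield
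$$\|(A-\nu I)h_j\|\le\Delta\eta,\qquad\text{where }\eta=K^2\varepsilon_{j-2}.\tag{12}$$

Set $\tau_j=t_j(\nu)$. For $\lambda\in J$,
$$|t_j(\lambda)|=\sigma t_j(\lambda)\le\max\{\sigma\tau_j,0\}+|\lambda-\nu|/\lambda_1 .$$
Since $\Delta/(\lambda_1\rho_{j+1})\le K$, this and (12) prove (10).

Let $\delta$ be the minimum in (11), and let $\omega=|q_j(\nu)|\le1$. As $t_j$ varies by at most $\kappa-1\le K\rho_{j+1}$ on $\Lambda$,
$$\omega\ge\frac{|\tau_j-\gamma_{j+1}|}{|\tau_j-\gamma_{j+1}|+\kappa-1}\ge\frac{\delta}{\delta+K}\ge\frac\delta{2K}.$$
The slope of $q_j$ has modulus at most $2/\Delta$, so (12) gives $\omega\|h_j\|\le\varepsilon_j+2\eta$. By (7) and the Cauchy–Schwarz inequality,
$$|\alpha_{j+2}-\nu|\,\varepsilon_j\le\|(A-\nu I)u_j\|\le\Delta\eta .$$
Since $|\alpha_{j+2}-\nu|\le\Delta$, it follows that $\omega|\alpha_{j+2}-\nu|\,\|h_j\|\le3\Delta\eta$. With (12) this gives
$$\omega\|(A-\alpha_{j+2}I)h_j\|\le4\Delta\eta .$$
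Applying (6) twice, we get
$$\omega\|h_{j+3}\|=\frac{\omega\|(A-\alpha_{j+2}I)h_{j+2}\|}{\rho_{j+3}\,\alpha_{j+2}}\le4K^3\eta .$$
Hence $\delta\|h_{j+3}\|\le8K^6\varepsilon_{j-2}\le K^7\varepsilon_{j-2}$. □

**Lemma 3.2** *Let $Y_j\ge0$ satisfy $Y_0\le 1$ and $Y_{j+1}\le KY_j$, and let $K^3\le D_0\le D_1\le\cdots$. Suppose that, for $3\le j<k$,*
$$Y_j\le D_j\quad\Longrightarrow\quad\min\{Y_{j+1},Y_{j+3}\}\le D_{j+1}.\tag{13}$$
*Then $Y_i\le K^2D_i$ for all $i\le k$.*

*Proof* We have $Y_j\le D_j$ for $j\le3$. For $3<i\le k$, let $j$ be the largest index with $j\le i$ and $Y_j\le D_j$. Then $j\ge3$, and (13) excludes $j\le i-3$. Thus $Y_i\le K^2Y_j\le K^2D_i$. □

We now single out the lowest part of the spectrum. Put
$$m=\frac{\lambda_1+\lambda_n}2,\qquad \xi_0=(1+c)\lambda_1=(1-c)\lambda_n,\qquad J_0=[\lambda_1,\xi_0],\qquad L_k=\|P_{J_0}h_k\|.$$
Note that $\xi_0=(1-c^2)m<m$ and that
$$-c\le t_k(\lambda)\le1-\lambda_1/\alpha_k\qquad(\lambda\in J_0).\tag{14}$$

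**Lemma 3.3** *For every $k\ge0$, we have $\|h_k\|\le K^{11p}\max\{1,L_0,\dots,L_k\}$.*

*Proof* Fix $k$. Let $\xi_l=(1+c/2)^l\xi_0$, so that $\xi_{p-1}<\lambda_n\le\xi_p$, and let
$$M_l=\max\Big\{1,\ \max_{i\le k}\|P_{[\lambda_1,\xi_l]}h_i\|\Big\}.$$
It suffices to prove $M_l\le K^{11}M_{l-1}$ for $1\le l\le p$. Put $J=(\xi_{l-1},\xi_l]\cap\Lambda$, $Y_j=\|P_Jh_j\|$ and $D_j=D=K^8M_{l-1}$. To verify (13), let $3\le j<k$ and $Y_j\le D$.

On $J$ we always have $t_j\le1-\xi_0/\lambda_n=c$. If $\alpha_j\ge\xi_l/(1+c)$, then also $t_j\ge-c$ on $J$, and so $Y_{j+1}\le Y_j$.

Otherwise $\alpha_j<\xi_l/(1+c)\le(1-c/4)\xi_{l-1}$. Then $t_j<0$ on $J$, and (8) with $\xi=\xi_{l-1}$ gives
$$\varepsilon_{j-2}\le\sqrt{4/c}\;M_{l-1}\le KM_{l-1}/2 .$$
If $\tau_j\ge-\rho_{j+1}/2$, then (10) with $\sigma=-1$ gives $Y_{j+1}\le D/2+K^4M_{l-1}/2\le D$. If $\tau_j<-\rho_{j+1}/2$, then $|\tau_j-\gamma_{j+1}|\ge\rho_{j+1}/2$, because $\gamma_{j+1}\ge0$. In that case (11) gives $Y_{j+3}\le2K^7\varepsilon_{j-2}\le D$.

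Lemma 3.2 now yields $Y_i\le K^{10}M_{l-1}$ for $i\le k$. Hence $M_l\le(1+K^{10})M_{l-1}\le K^{11}M_{l-1}$. □

It remains to control $L_k$. Yang and Yuan [9, Lemma 3] observed that $|t_k(\lambda_1)|^\kappa|t_k(\lambda_n)|\le c^{\kappa+1}$, and they built a Lyapunov function on this inequality in [10]. The proof of the next lemma extends their idea from the two endpoints to the whole interval.

**Lemma 3.4** *Let $\theta=\exp(-K^{-4})$, $k\ge0$ and $j=k+2$. If $\alpha_j\le m$, then $L_{j+1}\le L_j$. If $\alpha_j>m$ and $L_k>1$, then $t_j>0$ on $J_0$ and*
$$\varepsilon_k\le\frac K2\max\big\{\beta_k^{\kappa+1}L_k^{-\kappa},\ \theta^k\big\}.\tag{15}$$

*Proof* The first assertion follows from (14), since $1-\lambda_1/m=c$. Assume now that $\alpha_j>m$ and $L_k>1$. Then $t_j>0$ on $J_0$, because $\xi_0<m$.

For $\lambda\in\Lambda$ and $i\ge0$, define
$$\ell=\frac{\lambda-\xi_0}{c\lambda_1}\in[-1,\kappa],\qquad z_i=\frac{\lambda_1}c\Big(\frac1m-\frac1{\alpha_i}\Big)\in\Big[-1,\frac1\kappa\Big].$$
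The points $\lambda_1,\xi_0,m,\lambda_n$ correspond to $\ell=-1,\,0,\,(\kappa-1)/2,\,\kappa$. In these variables,
$$t_i(\lambda)/c=1-(1-c)(1+\ell)+(1+c+c\ell)z_i .$$
Using $1+c=\kappa(1-c)$, we obtain the identities
$$\begin{aligned}1-\ell z_i-t_i(\lambda)/c&=(1-c)(1+\ell)(1-\kappa z_i),\\ 1-\ell z_i+t_i(\lambda)/c&=(1-c)(\kappa-\ell)(1+z_i).\end{aligned}\tag{16}$$
Both right-hand sides are nonnegative, so
$$|t_i(\lambda)|/c\le1-\ell z_i\le e^{-\ell z_i}.\tag{17}$$

We need two variants of (17). The first is
$$|t_i(\lambda)|/c\le e^{-\kappa z_i}\qquad\text{if }\ell\ge2\kappa/3.\tag{18}$$
Here $\lambda\ge(1-c/3)\lambda_n$, so $t_i(\lambda)/c\le1/3<e^{-1}\le e^{-\kappa z_i}$. Also $-t_i(\lambda)/c\le-t_i(\lambda_n)/c\le e^{-\kappa z_i}$ by (17). This proves (18).

The second variant is
$$|t_i(\lambda)|/c\le\theta e^{-\ell z_i}\qquad\text{if }(\kappa-1)/4\le\ell\le2\kappa/3.\tag{19}$$
Suppose first that $|z_i|\le1/(2\kappa)$. Both right-hand sides in (16) are then at least $(1-c)/6\ge1/(3K)$, and $e^{-\ell z_i}\le e^{1/3}<2$. Therefore
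$$|t_i(\lambda)|/c\le e^{-\ell z_i}-\frac1{3K}\le\Big(1-\frac1{6K}\Big)e^{-\ell z_i}\le\theta e^{-\ell z_i}.$$
Suppose next that $|z_i|>1/(2\kappa)$, so that $|\ell z_i|\ge c/8$. The function $(1-x)e^x$ increases for $x<0$, decreases for $x>0$, and is at most $e^{-x^2/3}$ for $|x|\le1/8$. Hence $(1-\ell z_i)e^{\ell z_i}\le e^{-c^2/192}$. By (5), $c^2/192\ge1/(48K^2)\ge K^{-4}$. Together with (17), this proves (19).

Let $R=\prod_{i<k}(t_i/c)$ and $Z=\sum_{i<k}z_i$, so that $h_k=\beta_kR(A)h_0$. On $J_0$ we have $-1\le\ell\le0$, and (17) gives $L_k\le\beta_k\max\{1,e^Z\}$. Since $L_k>1\ge\beta_k$, it follows that $e^Z\ge L_k/\beta_k>1$.

Let $\xi=(\xi_0+m)/2$, which corresponds to $\ell=(\kappa-1)/4$. By (18), (19) and $Z>0$,
$$\|P_{(\xi,\lambda_n]}h_k\|\le\beta_k\max\{e^{-\kappa Z},\theta^k\}\le\max\{\beta_k^{\kappa+1}L_k^{-\kappa},\theta^k\}.$$
Finally,
$$\frac{\lambda_n-\xi}{\alpha_j-\xi}\le\frac{\lambda_n-\xi}{m-\xi}=\frac{3\kappa+1}{\kappa-1}\le\frac4c\le\frac{K^2}4,$$
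so (15) follows from (9). □

We can now prove the main result. Let $\bar\gamma_k$ be the point of $\Gamma$ nearest to $\gamma_k$, and define
$$W_k=\Big(\sum_{j=0}^k\big(c^j\,\bar\gamma_{j+1}\cdots\bar\gamma_k\big)^{\kappa+1}\Big)^{1/(\kappa+1)}.$$
Since $\bar\gamma_j\ge c$, we have
$$W_k\le(k+1)^{1/(\kappa+1)}\,\bar\gamma_1\cdots\bar\gamma_k.\tag{20}$$

**Theorem 3.1** *Apply the MBB method (2) to problem (1) with $\kappa>1$, and assume (3). The following statements hold for all $k\ge0$.*

*(i) We have $\|g_k\|\le K^{11p}(1-1/\kappa)^k\|g_0\|$. In particular, $x_k$ converges R-linearly to $A^{-1}b$.*

*(ii) We have $\|g_k\|\le K^{11p+15}\,W_k\,\|g_0\|$.*

*(iii) If $0<\delta\le1$ and $\operatorname{dist}(\gamma_j,\Gamma)\ge2\delta c$ for all $j$, then $\|g_k\|\le\delta^{-1}K^{11p+10}c^k\|g_0\|$.*

*Proof* (i) Take $\rho_k=1-1/\kappa$. By (14), $L_{k+1}\le L_k\le1$ for all $k$, and Lemma 3.3 applies.

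(ii) Take $\rho_k=\bar\gamma_k$, and put
$$V_k=\Big(\sum_{i=0}^k\beta_i^{\kappa+1}\Big)^{1/(\kappa+1)},\qquad a_k=\beta_k^{\kappa+1}V_k^{-\kappa}+\theta^k,\qquad S_k=\sum_{i=0}^ka_i .$$
Then $W_k=\rho_1\cdots\rho_kV_k$ and $1=V_0\le V_1\le\cdots$. This monotonicity gives $S_k\ge V_k$. With $V_{-1}=0$, the mean value theorem gives
$$\beta_i^{\kappa+1}=V_i^{\kappa+1}-V_{i-1}^{\kappa+1}\le(\kappa+1)V_i^\kappa(V_i-V_{i-1}).$$
Also $\sum_{i\ge0}\theta^i\le1+K^4$. Thus
$$V_k\le S_k\le(\kappa+1)V_k+1+K^4\le K^5V_k.\tag{21}$$

We verify (13) for $Y_j=L_j$ and $D_j=K^8S_{\max\{j-3,0\}}$. Let $j\ge3$ and $L_j\le D_j$. If $\alpha_j\le m$, then $L_{j+1}\le L_j$. If $L_{j-2}\le V_{j-2}$, then $L_{j+1}\le K^3V_{j-2}\le D_{j+1}$. In the remaining case, Lemma 3.4 shows that $t_j>0$ on $J_0$ and $\varepsilon_{j-2}\le Ka_{j-2}/2$.

In that case, let $d=\max\{\tau_j/\rho_{j+1}-1,\,0\}$. Since $\tau_j\le1-1/\kappa<2c$, we have $d<1$. If $d>0$, then $\bar\gamma_{j+1}<\tau_j\le1-1/\kappa$. This forces $\gamma_{j+1}\le\bar\gamma_{j+1}$, and so $\tau_j-\gamma_{j+1}\ge d\rho_{j+1}$. Whether or not $d>0$, (10) and (11) therefore give
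$$L_{j+1}\le(1+d)D_j+K^3\varepsilon_{j-2},\qquad dL_{j+3}\le K^7\varepsilon_{j-2}.$$
If $L_{j+3}\le D_j$, then (13) holds. Otherwise $dD_j\le K^7\varepsilon_{j-2}$, and
$$L_{j+1}\le D_j+2K^7\varepsilon_{j-2}\le D_j+K^8a_{j-2}=D_{j+1}.$$
This proves (13). By Lemma 3.2 and (21), $L_i\le K^{15}V_k$ for all $i\le k$. Lemma 3.3 completes the proof of (ii).

(iii) Take $\rho_k=c$. We verify (13) for $Y_j=L_j$ and $D_j=D=K^8/\delta$. Let $j\ge3$ and $L_j\le D$. If $\alpha_j\le m$ or $L_{j-2}\le1$, then $L_{j+1}\le D$ as before. Otherwise Lemma 3.4 gives $t_j>0$ on $J_0$ and $\varepsilon_{j-2}\le K/2$.

If $\tau_j\le(1-\delta)c$, then (10) gives $L_{j+1}\le(1-\delta)D+K^4\le D$. If $\tau_j>(1-\delta)c$, then $\operatorname{dist}(\tau_j,\Gamma)\le\delta c$. Hence $|\tau_j-\gamma_{j+1}|\ge\delta c$, and (11) gives $L_{j+3}\le D$. By Lemma 3.2, $L_i\le K^{10}/\delta$ for all $i$, and Lemma 3.3 applies. □

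**Remark 3.1** For $\kappa\ge2$ we have $p\log K=O(\log^2\kappa)$. For any nonnegative parameters, part (i) therefore gives $\|g_k\|\le\epsilon\|g_0\|$ after
$$\kappa\big(\log(1/\epsilon)+O(\log^2\kappa)\big)$$
iterations, in every dimension. For the value $\gamma_k=0.2$ used in the experiments of [12] and $\kappa\ge2$, part (iii) applies with $\delta=1/5$. Since $c\le e^{-2/\kappa}$, the leading factor $\kappa$ then becomes $\kappa/2$.

**Remark 3.2** The proofs use only the functional calculus of $A$. Thus Theorem 3.1 also holds for a self-adjoint operator on a real Hilbert space whose spectrum lies in $\Lambda$.

## 4 Worst-Case Examples

We now show that a component can stay nearly hidden forever, for every matrix $A$ with $\kappa>1$. We use Tychonoff's theorem [13]: a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.

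**Theorem 4.1** *Let $\kappa>1$, and let $\{\gamma_k\}$ be a prescribed sequence with $c\le\gamma_k\le\gamma^+<1-1/\kappa$. There are $x_0$ with $g_0\neq0$ and $\alpha_0,\alpha_1\in\Lambda$ such that $\hat r_k$ never vanishes and*
$$\|g_k\|\ge2^{-1/2}\,\gamma_1\cdots\gamma_k\,\|g_0\|\qquad(k\ge0).\tag{22}$$
*If $\gamma_k\equiv c$, they can be chosen so that, in addition,*
$$\|g_k\|\ge C'(k+1)^{1/(\kappa+1)}c^k\|g_0\|\qquad(k\ge0),\tag{23}$$
*where $C'>0$ depends only on $\kappa$.*

*Proof* Let $T$ be the midpoint of $\gamma^+$ and $1-1/\kappa$, and let $w_0=(T-\gamma^+)/2<1$. The function
$$\phi(\tau)=\frac{\kappa-1}\tau-\kappa$$
decreases from 1 to 0 on $\Gamma$. Hence $\zeta^2\le\phi\le1$ on $[c,T]$, where $\zeta=\sqrt{\phi(T)}>0$.

For a sequence $(\tau_k)_{k\ge0}$ in $[c,T]$, put
$$w_k=w_0\prod_{i<k}\phi(\tau_i)\in(0,w_0],\qquad \chi_k=\gamma_{k+1}+\tau_k\phi(\tau_k)\in[c,2],$$
and consider the equations
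$$\tau_k=\gamma_{k+1}+w_k\chi_k\sqrt{\phi(\tau_{k+2})}\qquad(k\ge0).\tag{24}$$
Each right-hand side lies in $[c,T]$ and is a continuous function of finitely many $\tau_i$. The right-hand sides therefore define a continuous self-map of the compact convex set $[c,T]^{\mathbb N}$ with the product topology. By Tychonoff's theorem, (24) has a solution.

Set $\alpha_k=\lambda_1/(1-\tau_k)\in\Lambda$, and choose $x_0$ so that $g_0=v_1+w_0v_n$. Then
$$t_k(\lambda_1)=\tau_k,\qquad t_k(\lambda_n)=-\tau_k\phi(\tau_k),\qquad \phi(\tau_k)=\frac{\lambda_n-\alpha_k}{\alpha_k-\lambda_1}.$$
With $G_k=\tau_0\cdots\tau_{k-1}$, the gradient method with these stepsizes has
$$g_k=G_k\big(v_1+(-1)^kw_kv_n\big).$$
By (4) and (24),
$$\hat r_{k+1}=G_kw_k\chi_k\Big(\sqrt{\phi(\tau_{k+2})}\,v_1-(-1)^kv_n\Big)\ne0 .$$
The Rayleigh quotient of this vector is
$$\frac{\lambda_1\phi(\tau_{k+2})+\lambda_n}{\phi(\tau_{k+2})+1}=\alpha_{k+2}.$$
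So the iteration is the MBB method. Since $\tau_k>\gamma_{k+1}$ and $\|g_k\|\ge2^{-1/2}G_k\|g_0\|$, we obtain (22).

Now let $\gamma_k\equiv c$ and take $\gamma^+=c$, so that $w_0$ and $\zeta$ depend only on $\kappa$. Put $\mu_k=1-c/\tau_k$. Then $\phi(\tau_k)=1-(\kappa+1)\mu_k$, and (24) gives $c\zeta w_k\le\mu_k\le2w_k/c$. Consequently
$$\frac1{w_{k+1}}\ge\frac{1+\mu_k}{w_k}\ge\frac1{w_k}+c\zeta .$$
Thus $1/w_k\ge c\zeta(k+1)$, and $\sum_k\mu_k^2$ is bounded by a constant depending only on $\kappa$.

We have $-\log y\le(1-y)+(1-y)^2/y$ for $y>0$, and $\mu_i\le\log(\tau_i/c)$. Taking $y=\phi(\tau_i)$ and summing, we obtain
$$\log\frac{w_0}{w_k}\le(\kappa+1)\log\frac{G_k}{c^k}+\frac{(\kappa+1)^2}{\zeta^2}\sum_{i\ge0}\mu_i^2 .$$
Together with $1/w_k\ge c\zeta(k+1)$, this proves (23). □

For the sequences in Theorem 4.1, Theorem 3.1(ii), (20) and (22) show that the largest possible value of $\limsup_k\|g_k\|^{1/k}$ is exactly
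$$\limsup_{k\to\infty}\,(\gamma_1\cdots\gamma_k)^{1/k}.$$
If also $\gamma_k\ge\gamma^->c$ for all $k$, summing a geometric series gives
$$W_k\le\big(1-(c/\gamma^-)^{\kappa+1}\big)^{-1/(\kappa+1)}\gamma_1\cdots\gamma_k.\tag{25}$$
In this case Theorem 3.1(ii) is sharp up to a constant factor at every iteration. Constant parameters close to $1-1/\kappa$ show that the factor in Theorem 3.1(i) cannot be lowered.

For a constant parameter $\gamma_k\equiv\gamma$, define
$$E_k(A,\gamma)=\sup\big\{\|g_k\|/\|g_0\|:\ g_0\ne0,\ \alpha_0,\alpha_1\in\Lambda\big\}.$$
We write $\asymp$ when the ratio of the two sides lies, for all $k\ge0$, between positive constants depending only on $\kappa$ and $\gamma$.

**Theorem 4.2** *For every symmetric positive definite $A$ with $\kappa>1$ and every $\gamma\ge0$,*
$$E_k(A,\gamma)\asymp\begin{cases}c^k,&0\le\gamma<c,\\[2pt] (k+1)^{1/(\kappa+1)}\,c^k,&\gamma=c,\\[2pt] \gamma^k,&c<\gamma\le1-1/\kappa,\\[2pt] c^k,&\gamma>1-1/\kappa.\end{cases}$$
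*At the single value $\gamma=1-1/\kappa$, the lower bound uses the convention of Sect. 2 for $\hat r_k=0$. All other lower bounds are attained by iterations in which $\hat r_k$ never vanishes.*

*Proof* For $\gamma\notin\Gamma$, the upper bound is Theorem 3.1(iii). For $\gamma\in\Gamma$, it follows from Theorem 3.1(ii) with (20) if $\gamma=c$, and with (25) if $\gamma>c$. The latter estimate remains valid at $\gamma=1-1/\kappa$.

For $c\le\gamma<1-1/\kappa$, the lower bound is Theorem 4.1. For $\gamma=1-1/\kappa$, take $g_0=v_1$ and $\alpha_0=\alpha_1=\lambda_n$. Then $\hat r_k=0$, $\alpha_k=\lambda_n$ and $g_k=\gamma^kv_1$ throughout.

For $\gamma\notin\Gamma$, we adapt the two-eigenvalue BB example in [7,9]. Take $g_0=(c+\gamma)v_1+(c-\gamma)v_n$ and $\alpha_k\equiv m$. Then
$$\hat r_{k+1}=c^k(c^2-\gamma^2)\big(v_1-(-1)^kv_n\big)\ne0 .$$
Its Rayleigh quotient is $m$, so this is an MBB iteration, and $\|g_k\|=c^k\|g_0\|$. □

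## 5 Conclusions

On strictly convex quadratics, with starting stepsizes in the spectral interval, the MBB method converges R-linearly for all nonnegative parameters, and the constants do not depend on the dimension. For a constant parameter outside $[c,1-1/\kappa]$, it has the same worst-case factor $c$ as the BB method. In the interior of this interval, a hidden component slows it down to the factor $\gamma$. At $\gamma=c$, the loss is exactly of order $k^{1/(\kappa+1)}$.

Our lower bounds choose the two starting stepsizes together with $x_0$. We have not determined the worst case for a prescribed starting rule, nor the exact rate for varying parameters outside $[c,1-1/\kappa]$. The powers of $K$ in Theorem 3.1 have not been optimized.

## References

1. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**(1), 141–148 (1988)
2. Raydan, M.: On the Barzilai and Borwein choice of steplength for the gradient method. IMA J. Numer. Anal. **13**(3), 321–326 (1993)
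3. Dai, Y.-H., Liao, L.-Z.: R-linear convergence of the Barzilai and Borwein gradient method. IMA J. Numer. Anal. **22**(1), 1–10 (2002)
4. Friedlander, A., Martínez, J.M., Molina, B., Raydan, M.: Gradient method with retards and generalizations. SIAM J. Numer. Anal. **36**(1), 275–289 (1999)
5. Dai, Y.-H.: Alternate step gradient method. Optimization **52**(4–5), 395–415 (2003)
6. Azmi, B., Kunisch, K.: Analysis of the Barzilai–Borwein step-sizes for problems in Hilbert spaces. J. Optim. Theory Appl. **185**, 819–844 (2020)
7. Li, D., Sun, R.: On a faster R-linear convergence rate of the Barzilai–Borwein method. arXiv:2101.00205 (2021)
8. Li, X., Huang, Y.: A note on R-linear convergence of nonmonotone gradient methods. J. Oper. Res. Soc. China (published online 2023)
9. Yang, S., Yuan, Y.-X.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
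10. Yang, S., Yuan, Y.-X.: Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics. arXiv:2609.12084 (2026)
11. Ford, J.A., Moghrabi, I.A.: Multi-step quasi-Newton methods for optimization. J. Comput. Appl. Math. **50**, 305–323 (1994)
12. Zheng, Y., Zheng, B.: A new modified Barzilai–Borwein gradient method for the quadratic minimization problem. J. Optim. Theory Appl. **172**, 179–186 (2017)
13. Tychonoff, A.: Ein Fixpunktsatz. Math. Ann. **111**, 767–776 (1935)
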